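# An Elementary Proof of the Completeness and Minimality of the Perturb-Softmax and Perturb-Argmax Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-Softmax and Perturb-Argmax turn a parameter vector into a discrete distribution by adding noise and applying a softmax or an argmax. Cohen Indelman and Hazan used convex duality to study when these models are complete, meaning that they reach every positive distribution, and minimal, meaning that they reach none twice. We prove both properties without convexity, derivatives, tail estimates or fixed-point theorems. For Perturb-Softmax, both follow from one observation: lowering some parameters raises the probabilities of all the other outcomes. Completeness passes to Perturb-Argmax by a limit, for arbitrary noise and with ties allowed. We also show that the original completeness statements are false for some of the parameter sets they admit, and we prove them under the weakest possible condition on that set.

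## 1 Introduction

Adding noise to a vector of scores is a standard way to sample and learn discrete variables. The best known example is the Gumbel-Softmax (Jang et al., 2017; Maddison et al., 2017). Before fitting such a model, one wants to know whether it can represent the target distribution and whether the target determines the parameters.

Cohen Indelman and Hazan (2024), henceforth CH, address these questions in their Theorems 4.1 and 4.3 for Perturb-Softmax, and in their Theorems 5.1 and 5.3 for Perturb-Argmax. They express each model as the gradient or subdifferential of a convex function. Completeness then comes from the domain of the conjugate function, and minimality from strict convexity.

In this work, we argue directly with the probabilities. In the coordinates $x=e^\theta$, the Perturb-Softmax map extends continuously to the closed simplex. Some point therefore maximizes the smallest ratio of model probability to target probability. No outcome is over-represented at that point, since lowering its weight would improve every other ratio. Hence the model equals the target.

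One hypothesis of CH needs correction. Their completeness theorems admit any convex parameter set with unbounded margins, and Proposition 4.4 shows that this is not enough. We require instead that the set contain a constant shift of every vector. For Perturb-Softmax this is necessary and sufficient, so we cover every case in which the original conclusion is true. For Perturb-Argmax it is the weakest condition that works for all perturbations. Both parameter sets recommended by CH satisfy it. The minimality theorems are proved under weaker assumptions than the original ones.

Section 3 fixes the notation and records three immediate properties of the model. Section 4 treats Perturb-Softmax, and Section 5 treats Perturb-Argmax.

## 2 Related work

In econometrics, Perturb-Argmax is the additive random utility model and Perturb-Softmax is the mixed logit model. Berry (1994) and Berry et al. (1995) invert such models by fixed-point arguments. Norets and Takahashi (2013) prove surjectivity whenever the noise has a density. Sørensen and Fosgerau (2022) treat arbitrary noise by convex analysis, and Brandt et al. (2026) continue that approach. For unrestricted parameters, the conclusions below are therefore known, and our contribution is the proof of completeness. Our minimality proofs specialize the familiar substitutes argument (Berry et al., 2013), and we claim no novelty for that idea.

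The shortest earlier route to completeness that we know minimizes the potential $\mathbb E\log\sum_i e^{\theta_i+\gamma_i}-\langle p,\theta\rangle$. It appears in matrix scaling (Djoković, 1970; Sinkhorn, 1974; see Chang, 2026, Theorem 2.3, for a concise version). Its argmax analogue is used by Li (2018) and Berthet et al. (2020). For general noise, this route must make the potential finite, prove that it is coercive modulo constants, and differentiate under the expectation. With ties, it must also convert a subgradient into a distribution of maximizers. Our proof has none of these steps. It uses only compactness of a simplex and bounded convergence.

When the noise takes finitely many values, completeness of Perturb-Softmax is Sinkhorn's scaling theorem for positive matrices; Idel (2016) surveys its proofs. The closest ancestors of our argument come from this area. Maximizing a smallest ratio is Wielandt's (1950) device for the Perron–Frobenius theorem. Menon (1967) proved the scaling theorem with Brouwer's theorem, and Brualdi et al. (1966) used nonlinear Perron–Frobenius methods. Sinkhorn's (1967) proof, as we recall it, also extremizes an imbalance of row sums. The passage from softmax to argmax is the zero-temperature limit of entropic optimal transport (Léonard, 2012). We observe that, on the closed simplex of weights, the extremal argument and the limit both work for arbitrary noise and need no bound on the parameters.

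## 3 Background

Let $d\ge2$. We write $\Delta$ for the probability simplex in $\mathbb R^d$, $ri(\Delta)$ for its strictly positive vectors, and $\mathbf 1$ for the all-ones vector. Inequalities, exponentials and logarithms of vectors are taken coordinatewise. The perturbation $\gamma$ is any random vector in $\mathbb R^d$. It need not have independent coordinates, a density or any moments.

### 3.1 The two probability models

With $\operatorname{softmax}(z)_i=e^{z_i}/\sum_j e^{z_j}$, the Perturb-Softmax distribution is

$$P(\theta)=\mathbb E[\operatorname{softmax}(\theta+\gamma)]\in ri(\Delta).$$

The set $\arg\max(\theta+\gamma)$ may contain several indices, so Perturb-Argmax is multi-valued, as it is in CH. We define

$$A(\theta)=\{\text{law of } I \;:\; I\in\arg\max(\theta+\gamma)\text{ almost surely}\}\subseteq\Delta,$$

where the random index $I$ may use extra randomness to break ties. If $\gamma$ has a density, ties have probability zero and $A(\theta)$ is a single vector. The Appendix relates this definition to the subgradient notation of CH.

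### 3.2 Completeness and minimality

We say that $\theta$ *represents* $p$ if $P(\theta)=p$ in the first model, or if $p\in A(\theta)$ in the second. A set $\Theta\subseteq\mathbb R^d$ is *complete* if every $p\in ri(\Delta)$ is represented by a point of $\Theta$. This is the conclusion of the completeness theorems of CH. The set is *minimal* if no distribution is represented by two of its points.

Both models are constant along each line $\theta+\mathbb R\mathbf 1$. We use the following conditions, neither of which requires $\Theta$ to be convex:

- **(C)** $\Theta$ meets every line $\theta+\mathbb R\mathbf 1$ at least once.
- **(M)** $\Theta$ meets every line $\theta+\mathbb R\mathbf 1$ at most once.

Condition (M) is the minimality hypothesis of CH.

### 3.3 Monotonicity properties of weights

Put $W_i=e^{\gamma_i}>0$. For a nonzero vector $x\ge0$, define

$$F_i(x)=\mathbb E\left[\frac{x_iW_i}{\sum_j x_jW_j}\right],$$

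so that $P(\theta)=F(e^\theta)$. The denominator is positive even when some weights vanish. Three properties follow.

**I.** $F(x)\in\Delta$, and $F(cx)=F(x)$ for $c>0$. Also, $F_i(x)>0$ exactly when $x_i>0$.

**II.** $F$ is continuous. The fraction is continuous in $x$ and lies in $[0,1]$, so bounded convergence applies.

**III.** If $0<y\le x$, $y\ne x$ and $y_i=x_i$, then $F_i(y)>F_i(x)$. For every value of $\gamma$, the numerator is positive and unchanged, while the denominator is strictly smaller.

## 4 Perturb-Softmax probability distributions

In this section we derive both representation properties from property III.

**Theorem 4.1 (Completeness of Perturb-Softmax).** *For every random vector $\gamma$ and every $\Theta$ satisfying (C),*

$$\{P(\theta):\theta\in\Theta\}=ri(\Delta).$$

*Proof.* Fix $p\in ri(\Delta)$, and let $x$ maximize the continuous function

$$m(x)=\min_i \frac{F_i(x)}{p_i}$$

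over the compact set $\Delta$. By scale invariance, $x$ maximizes $m$ over all nonzero nonnegative vectors. Since $m(x)\ge m(\mathbf 1)>0$, property I gives $x>0$.

Suppose $F(x)\ne p$. Both vectors sum to one, so $m(x)<1<F_k(x)/p_k$ for some $k$. Lower $x_k$ slightly. The $k$-th ratio stays above $1$ by II, and every other ratio strictly increases by III. Thus $m$ strictly increases, a contradiction.

Hence $P(\log x)=p$, and (C) supplies a shift of $\log x$ in $\Theta$. ∎

**Theorem 4.2 (Minimality of Perturb-Softmax).** *For every random vector $\gamma$, if $\tau-\theta\notin\mathbb R\mathbf 1$ then $P(\tau)\ne P(\theta)$. In particular, every $\Theta$ satisfying (M) is minimal.*

*Proof.* Subtract $\max_j(\tau_j-\theta_j)$ from every coordinate of $\tau$, which does not change $P(\tau)$. Now $\tau\le\theta$, $\tau\ne\theta$, and $\tau_i=\theta_i$ for some $i$. By III, $P_i(\tau)>P_i(\theta)$. ∎

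The two theorems say that $P$ is a bijection from the lines $\theta+\mathbb R\mathbf 1$ onto $ri(\Delta)$. This settles the question for every parameter set.

**Corollary 4.3.** *For every $\gamma$, a set $\Theta$ is complete for Perturb-Softmax if and only if it satisfies (C), and minimal if and only if it satisfies (M).*

In particular, $\{\theta:\sum_j\theta_j=0\}$ and $\{\theta:\theta_1=0\}$ are both complete and minimal.

### 4.1 Incomplete representation with unbounded margins

In place of (C), Theorem 4.1 of CH assumes that $\Theta$ is convex and that each margin $h_i(\theta)=\theta_i-\max_{j\ne i}\theta_j$ is unbounded on $\Theta$. The next example shows why we replaced this assumption.

**Proposition 4.4.** *On the closed convex set $\Theta=\{(0,a,b):a+b\le0\}$, every margin is unbounded above and below. Yet there is no perturbation for which $\Theta$ is complete for Perturb-Softmax.*

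*Proof.* For $n>0$, the points $(0,-n,-n)$, $(0,n,-n)$ and $(0,-n,n)$ lie in $\Theta$ and have $h_1=n$, $h_2=n$ and $h_3=n$, respectively. When one margin equals $n$, the others are at most $-n$. However, $\Theta$ contains no shift of $(0,1,1)$. By Theorem 4.2, it does not represent the positive distribution $P(0,1,1)$. ∎

For instance, when $\gamma=0$, every distribution represented by this set satisfies $p_2p_3\le p_1^2$. The duality argument fails here because restricting a convex function to $\Theta$ adds normal vectors of $\Theta$ to its subgradients. These subgradients need not be model probabilities.

## 5 Perturb-Argmax probability distributions

We now transfer completeness to the argmax. We represent the same target by increasingly sharp softmax models and take a limit of their weights.

**Theorem 5.1 (Completeness of Perturb-Argmax).** *For every random vector $\gamma$ and every $\Theta$ satisfying (C),*

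$$ri(\Delta)\subseteq\bigcup_{\theta\in\Theta}A(\theta)\subseteq\Delta.$$

*Proof.* Fix $p\in ri(\Delta)$. For each $n\ge1$, Theorem 4.1 applied to the perturbation $n\gamma$ gives $\theta^{(n)}$ with $\mathbb E[\operatorname{softmax}(\theta^{(n)}+n\gamma)]=p$. Put $x^{(n)}=\operatorname{softmax}(\theta^{(n)}/n)$. Then a random index $I_n$ drawn according to

$$\mathbb P[I_n=i\mid\gamma]=\frac{(x^{(n)}_iW_i)^n}{\sum_j(x^{(n)}_jW_j)^n}\tag{1}$$

has law $p$.

Pass to a subsequence along which $x^{(n)}\to x\in\Delta$, and let $T$ be the random set $\arg\max_j x_jW_j$. Fix a value of $\gamma$, and take $i\notin T$ and $j\in T$. The ratio $x^{(n)}_iW_i/(x^{(n)}_jW_j)$ has a limit below $1$, and its $n$-th power bounds (1). So (1) tends to zero for $i\notin T$, and bounded convergence gives $\mathbb P[I_n\in T]\to1$.

The pairs $(T,I_n)$ take values in a fixed finite set, so along a further subsequence their laws converge to a law $\mu$. Its marginals are the law of $T$ and $p$, and it is carried by the pairs $(S,i)$ with $i\in S$. Given $\gamma$, draw $I$ from $\mu(\cdot\mid T)$. Then $I$ has law $p$, and $I\in T$ almost surely.

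An index with $x_i=0$ never belongs to $T$, so $p>0$ forces $x>0$. Therefore $T=\arg\max(\log x+\gamma)$ and $p\in A(\log x)$. Condition (C) supplies a shift of $\log x$ in $\Theta$. ∎

Minimality needs an assumption on the noise. We say that $\gamma$ has *full support* if it falls in every nonempty open subset of $\mathbb R^d$ with positive probability. This includes the setting of CH (Lemma 5.2 and Theorem 5.3), where the density is a product of positive differentiable densities.

**Theorem 5.2 (Minimality of Perturb-Argmax).** *Let $\gamma$ have full support. If $\tau-\theta\notin\mathbb R\mathbf 1$, then $A(\theta)$ and $A(\tau)$ are disjoint. In particular, every $\Theta$ satisfying (M) is minimal.*

*Proof.* Shift $\tau$ as in Theorem 4.2, so that $\tau\le\theta$ and $S=\{i:\tau_i=\theta_i\}$ is a nonempty proper set of indices. Put

$$\delta=\min_{j\notin S}(\theta_j-\tau_j)>0,\qquad D=\max_{j\notin S}(\theta_j+\gamma_j)-\max_{i\in S}(\theta_i+\gamma_i).$$

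A maximizer of $\theta+\gamma$ can lie in $S$ only if $D\le0$. Every maximizer of $\tau+\gamma$ lies in $S$ if $D<\delta$. Hence, for $p\in A(\theta)$ and $q\in A(\tau)$,

$$\sum_{i\in S}(q_i-p_i)\ \ge\ \mathbb P[0<D<\delta].$$

As a function of $\gamma\in\mathbb R^d$, $D$ is continuous and takes every real value. So $\{0<D<\delta\}$ is a nonempty open set, its probability is positive, and $p\ne q$. ∎

Under full support, (C) is also necessary for completeness. Each index is the unique maximizer of $\theta+\gamma$ on a nonempty open set of values of $\gamma$, so every $p\in A(\theta)$ is positive. By Theorem 5.2, only shifts of $\theta$ represent this $p$. In particular, the set in Proposition 4.4 is incomplete for Gaussian-Argmax and Gumbel-Argmax, so Theorem 5.1 of CH needs the same correction.

### 5.1 Bounded and discrete perturbations

Two examples from CH, both with $d=2$, explain the form of these theorems.

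If $|\gamma_1|,|\gamma_2|\le1$, then $A(t,0)=\{(1,0)\}$ for every $t>2$. Thus Theorem 5.2 cannot hold for arbitrary noise.

If $\gamma$ is uniform on $\{-1,1\}^2$ and $\theta=0$, each index wins outright with probability $1/4$, and a tie occurs otherwise. Hence $A(0)=\{p\in\Delta:1/4\le p_1\le3/4\}$. If ties were always broken uniformly, this model would produce only finitely many distributions as $\theta$ varies. Theorem 5.1 must therefore let the tie-breaking rule depend on the target.

## References

- S. Berry. Estimating discrete-choice models of product differentiation. *RAND J. Econ.* 25, 1994.
- S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. *Econometrica* 81, 2013.
- S. Berry, J. Levinsohn and A. Pakes. Automobile prices in market equilibrium. *Econometrica* 63, 1995.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
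- F. Brandt, J. R.-V. Sørensen and M. Fosgerau. Locally Lipschitz demand and inverse demand in additive random utility models. arXiv:2612.24629, 2026.
- R. A. Brualdi, S. V. Parter and H. Schneider. The diagonal equivalence of a nonnegative matrix to a stochastic matrix. *J. Math. Anal. Appl.* 16, 1966.
- F. Chang. A hypercontractive proof of the sharp bound for cancellative pairs. arXiv:2609.09105, 2026.
- H. Cohen Indelman and T. Hazan. On the statistical representation properties of the Perturb-Softmax and the Perturb-Argmax probability distributions. arXiv:2406.02180, 2024.
- D. Ž. Djoković. Note on nonnegative matrices. *Proc. Amer. Math. Soc.* 25, 1970.
- M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.
- E. Jang, S. Gu and B. Poole. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.
- C. Léonard. From the Schrödinger problem to the Monge–Kantorovich problem. *J. Funct. Anal.* 262, 2012.
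- L. Li. A general method for demand inversion. arXiv:1802.04444, 2018.
- C. J. Maddison, A. Mnih and Y. W. Teh. The Concrete distribution: a continuous relaxation of discrete random variables. *ICLR*, 2017.
- M. V. Menon. Reduction of a matrix with positive elements to a doubly stochastic matrix. *Proc. Amer. Math. Soc.* 18, 1967.
- A. Norets and S. Takahashi. On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics* 4, 2013.
- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 1967. Part II, *Proc. Amer. Math. Soc.* 45, 1974.
- J. R.-V. Sørensen and M. Fosgerau. How McFadden met Rockafellar and learned to do more with less. *J. Math. Econ.* 100, 2022.
- H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.* 52, 1950.

## Appendix: Perturb-Argmax distributions as subgradients

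CH write the Perturb-Argmax model as $\partial f(\theta)$, where $f(\theta)=\mathbb E[\max_i(\theta_i+\gamma_i)]$. We check that our theorems also give their statements in this notation, whenever $f$ is finite on $\mathbb R^d$. Nothing above depends on this appendix.

**Completeness.** Let $p\in A(\theta)$ be the law of a maximizer $I$. For every $\tau$, almost surely

$$\max_i(\tau_i+\gamma_i)\ge\max_i(\theta_i+\gamma_i)+\tau_I-\theta_I.$$

Taking expectations gives $f(\tau)\ge f(\theta)+\langle p,\tau-\theta\rangle$. Thus $A(\theta)\subseteq\partial f(\theta)$. By Theorem 5.1, under (C) every positive distribution is a subgradient at some point of $\Theta$.

**Minimality.** Suppose $\gamma$ has a density, so that $A(\theta)=\{a\}$ with $a_i=\mathbb P[i\in\arg\max(\theta+\gamma)]$. Let $p\in\partial f(\theta)$, and let $e_i$ be the $i$-th unit vector. For $t>0$,

$$tp_i\le f(\theta+te_i)-f(\theta)\le t\,\mathbb P\Big[\theta_i+\gamma_i+t\ge\max_j(\theta_j+\gamma_j)\Big].$$

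Dividing by $t$ and letting $t\downarrow0$ gives $p_i\le a_i$. The identities $f(\theta\pm\mathbf 1)=f(\theta)\pm1$ give $\sum_ip_i=1$, so $p=a$. Hence $\partial f(\theta)=A(\theta)$. For a positive density, Theorem 5.2 therefore applies to $\partial f$ as well.
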